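# A Short Proof of Closeness of Solutions for Singularly Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the closeness of solutions theorem of Deghat, Ahmadizadeh, Nešić and Manzie. The setting is a Lipschitz singularly perturbed system on a compact forward invariant set. Its boundary layer solutions approach a bounded set at a uniform exponential rate and produce a uniform, Lipschitz average of the slow vector field. On a finite time interval the slow error tends to zero with the perturbation parameter $\varepsilon$, and it is $\mathcal O(\sqrt\varepsilon)$ under a decay condition on the averages that follows from the original one. After an exponential transient, the fast state is within $\mathcal O(\varepsilon)$ of the attracting set. The proof uses the Gronwall–Bellman inequality twice and sums one series.

## I. Introduction

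A system with two time scales is usually studied through a boundary layer system, in which the slow state is frozen, and a reduced system, from which the fast state has been eliminated. Tikhonov's theorem justifies this when the boundary layer settles at an equilibrium [3, Ch. 11]. When it keeps oscillating, the reduced system is obtained by averaging. This approach was developed by Gaitsgory [4], Grammel [5], Artstein and Vigodner [6], and Teel, Moreau and Nešić [7], among others. Tracking of attractors by the fast state is studied by Longo, Obaya and Sanz [8].

Deghat *et al.* [1, Theorem 1] estimated both states when the boundary layer converges exponentially to a bounded set. Their proof, modeled on [5], builds an auxiliary slow trajectory on a grid and freezes the boundary layer system along it. The error of this trajectory is amplified by the fast equation and then returns to the slow one. Controlling this feedback takes three coupled error functions, a doubly exponential bound, an implicitly defined step size and six limit computations. A second auxiliary trajectory then links the first to the reduced system. The journal version [2] adds stability results. We have consulted only its abstract, so our comparisons refer to [1].

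This paper removes the feedback by freezing the boundary layer system at the *true slow state at the time of observation*. One comparison estimate then serves for both states. Applied forward in time, it shows that a moving average of the slow state nearly solves the reduced system, so the slow estimate needs no grid and no recursion. Applied backward in time, it bounds the fast state by a convergent series, even if the attracting set varies with the slow state. We obtain all of [1, Theorem 1], with the fast error improved from $\mathcal O(\sqrt\varepsilon)$ to $\mathcal O(\varepsilon)$. We know of no simpler proof of the full statement.

The tools are classical. The moving average adapts the local average of Eckhaus [9], [10, Ch. 4]. Related devices for time-varying equations are Artstein's comparison of integrals [11] and the time-delay approach of Fridman and Zhang [12]. Windows of logarithmic length are customary, see e.g. [13], and a layer equation frozen at the time of observation also appears in [8]. Iterating a contraction of the distance to the attracting set is the idea used in [1] for the fast state. Our contribution is to combine these tools so that the coupled estimates are not needed.

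*Notation:*

- $\|z\|_\eta=\inf_{y\in\eta}\|z-y\|$. For nonempty $\eta$, this function of $z$ is Lipschitz with constant $1$.
- $\mathcal L$ consists of the continuous positive functions on $[0,\infty)$ that decrease strictly to zero. $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.
- $\mathcal O(\varepsilon^a)$ denotes a quantity bounded by $k\varepsilon^a$ for all admissible $\varepsilon$, with $k$ independent of $\varepsilon$, of time and of the initial state.

## II. Preliminaries

Let $B\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin, let $M\subset\mathbb R^m$ be compact, and let $\varepsilon_1>0$. For $\varepsilon\in(0,\varepsilon_1]$ we study

$$
\dot x=f(x,z,\varepsilon),\qquad \varepsilon\dot z=g(x,z,\varepsilon) \tag{1}
$$

with initial state $(x_0,z_0)\in B\times M$. In the fast time $\tau=t/\varepsilon$, the functions $X(\tau)=x(\varepsilon\tau)$ and $Z(\tau)=z(\varepsilon\tau)$ solve

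$$
\frac{dX}{d\tau}=\varepsilon f(X,Z,\varepsilon),\qquad \frac{dZ}{d\tau}=g(X,Z,\varepsilon). \tag{2}
$$

For a frozen slow state $p\in B$ and $\zeta\in M$, we write $\phi_b(\tau,p,\zeta)$ for the solution of the *boundary layer system*

$$
\frac{dy}{d\tau}=g(p,y,0),\qquad y(0)=\zeta. \tag{3}
$$

The following hypotheses come from [1].

**Assumption 1 (Lipschitz continuity).** On $B\times M\times[0,\varepsilon_1]$, both $f$ and $g$ have Lipschitz constant $L>0$ for the distance $\|x-x'\|+\|z-z'\|+|\varepsilon-\varepsilon'|$.

We let $P$ be the maximum of $\|f\|$ on this compact set.

**Assumption 2 (Forward invariance).** For every $\varepsilon\in[0,\varepsilon_1]$, solutions of (2) that start in $B\times M$ remain there for all $\tau\ge0$. In particular, solutions of (3) remain in $M$.

**Assumption 3 (Attraction and average).** There are nonempty sets $\eta(p)\subset M$, constants $r,\beta,s^*>0$, functions $\gamma\in\mathcal L$ and $\alpha\in\mathcal K_\infty$, and a map $f_{av}$ such that, for all $p\in B$, $\zeta\in M$, $\tau\ge0$ and $s>s^*$,

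$$
\|\phi_b(\tau,p,\zeta)\|_{\eta(p)}\le re^{-\beta\tau}\|\zeta\|_{\eta(p)}, \tag{4}
$$

$$
\Big\|\frac1s\int_\tau^{\tau+s}f\big(p,\phi_b(\sigma,p,\zeta),0\big)\,d\sigma-f_{av}(p)\Big\|
\le\gamma(s)\,\alpha\big(\max\{\|p\|,\|\zeta\|\}\big). \tag{5}
$$

We let $\bar\alpha$ be the maximum over $B\times M$ of the last factor in (5).

**Assumption 4 (Lipschitz average).** The map $f_{av}$ is defined on $\mathbb R^n$ and has Lipschitz constant $L_{av}$ there.

The *reduced system* is

$$
\dot x_{av}=f_{av}(x_{av}),\qquad x_{av}(0)=x_0. \tag{6}
$$

**Remark 1.** Exponential convergence is assumed in words in [1, Assumption 3]. Inequality (4) is the meaning given to it at the start of the proof of [1, Theorem 1]. That paper allows $\eta$ to depend on the slow state but omits the dependence from the notation. We display it, and assume no continuity of $p\mapsto\eta(p)$. The second invariance condition in [1, Assumption 2], which concerns the auxiliary trajectory, is not needed here.

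The only outside result we use is the Gronwall–Bellman inequality [3, Lemma A.1]: if $w$ is continuous, $c,\ell\ge0$, and $w(t)\le c+\ell\int_a^t w(s)\,ds$ on $[a,b]$, then $w(t)\le ce^{\ell(t-a)}$ on $[a,b]$.

## III. Main result

We first compare the solution near a time $\tau$ with the boundary layer system frozen at $X(\tau)$.

**Lemma 1.** Let Assumptions 1 and 2 hold. Let $\tau\ge0$ and $0\le a\le b$ satisfy $[a,b]\subset[\tau-H,\tau+H]$. Put $p=X(\tau)$ and $y(\sigma)=\phi_b(\sigma-a,p,Z(a))$. Then, for $\sigma\in[a,b]$,

$$
\|X(\sigma)-p\|+\|Z(\sigma)-y(\sigma)\|+\varepsilon\le\varepsilon(1+PH)e^{L(b-a)}. \tag{7}
$$

The short proof is in the Appendix. To state the theorem, set

$$
S_\varepsilon:=2s^*+\frac1{4L}\ln\frac{\varepsilon_1}{\varepsilon},
\qquad\text{so that}\qquad
e^{2LS_\varepsilon}=e^{4Ls^*}\sqrt{\varepsilon_1/\varepsilon}. \tag{8}
$$

**Theorem 1 (closeness of solutions).** Let Assumptions 1–4 hold, and fix $T>0$ and $\lambda\in(0,\beta)$.

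(i) There are constants $C_1,C_2$ such that, for all $\varepsilon\in(0,\varepsilon_1]$ and $(x_0,z_0)\in B\times M$,

$$
\|x(t)-x_{av}(t)\|\le K(\varepsilon):=C_1\big(\gamma(S_\varepsilon)+\sqrt\varepsilon\big),\qquad t\in[0,T], \tag{9}
$$

$$
\|z(t)\|_{\eta(x(t))}\le re^{-\lambda t/\varepsilon}\|z_0\|_{\eta(x(t))}+C_2\varepsilon,\qquad t\ge0. \tag{10}
$$

Here $K(\varepsilon)\to0$ as $\varepsilon\to0$, and $\|z_0\|_{\eta(x(t))}\le\operatorname{diam}M$.

(ii) If in addition

$$
\sup_{s\ge0}e^{2Ls}\gamma(s)<\infty, \tag{11}
$$

then $\|x(t)-x_{av}(t)\|=\mathcal O(\sqrt\varepsilon)$ on $[0,T]$. With or without (11), for each fixed $t_a>0$,

$$
\Big|\,\|z(t)\|_{\eta(x(t))}-\|\phi_b(t/\varepsilon,x_0,z_0)\|_{\eta(x_0)}\Big|=\mathcal O(\varepsilon),\qquad t\ge t_a. \tag{12}
$$

*Proof.* Write $E(s)=(1+Ps)e^{Ls}$.

(i) *The slow state.* Let $S=S_\varepsilon$ and consider the moving average

$$
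\bar x(t)=\frac1{\varepsilon S}\int_t^{t+\varepsilon S}x(s)\,ds .
$$

Since $\|\dot x\|\le P$, we have $\|\bar x(t)-x(t)\|\le\varepsilon PS/2$. With $\tau=t/\varepsilon$,

$$
\dot{\bar x}(t)=\frac{x(t+\varepsilon S)-x(t)}{\varepsilon S}
=\frac1S\int_\tau^{\tau+S}f\big(X(\sigma),Z(\sigma),\varepsilon\big)\,d\sigma .
$$

Apply Lemma 1 on $[\tau,\tau+S]$ with $H=S$. It shows that the integrand is within $L\varepsilon E(S)$ of $f(x(t),y(\sigma),0)$. By (5), the mean of the latter is within $\bar\alpha\gamma(S)$ of $f_{av}(x(t))$. Hence

$$
\|\dot{\bar x}(t)-f_{av}(x(t))\|\le\mu:=\bar\alpha\gamma(S)+L\varepsilon E(S).
$$

It follows that $\|\dot{\bar x}-\dot x_{av}\|\le\mu+L_{av}\|x-x_{av}\|$. Integrate over $[0,t]$ and replace $\bar x$ by $x$ at both endpoints. For $t\in[0,T]$ this gives

$$
\|x(t)-x_{av}(t)\|\le\varepsilon PS+T\mu+L_{av}\int_0^t\|x(s)-x_{av}(s)\|\,ds .
$$

By the Gronwall–Bellman inequality and $PS\le E(S)$,

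$$
\|x(t)-x_{av}(t)\|\le e^{L_{av}T}\big(T\bar\alpha\gamma(S)+(1+TL)\,\varepsilon E(S)\big).
$$

Since $E(S)\le(1+P/L)e^{2LS}$, (8) gives $\varepsilon E(S)=\mathcal O(\sqrt\varepsilon)$. This proves (9), and $K(\varepsilon)\to0$ because $S_\varepsilon\to\infty$.

*The fast state.* Choose $h>0$, independent of $\varepsilon$, such that $re^{-\beta h}\le q:=e^{-\lambda h}$. Fix $\tau=t/\varepsilon$ and $p=X(\tau)$. With $k=\lfloor\tau/h\rfloor$, step backward from $\tau$ by setting

$$
\tau_j=\tau-jh\quad(0\le j\le k),\qquad\tau_{k+1}=0,\qquad d_j=\|Z(\tau_j)\|_{\eta(p)} .
$$

All these distances are taken to the same set $\eta(p)$. Lemma 1 on $[\tau_{j+1},\tau_j]$ with $H=(j+1)h$, together with (4), yields

$$
d_j\le re^{-\beta(\tau_j-\tau_{j+1})}d_{j+1}+(j+1)\,\varepsilon E(h),\qquad0\le j\le k .
$$

The coefficient of $d_{j+1}$ is at most $q$ for $j<k$, and at most $re^{-\lambda\tau_k}$ for $j=k$. Successive substitution gives

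$$
d_0\le q^kre^{-\lambda\tau_k}d_{k+1}+\varepsilon E(h)\sum_{j=0}^\infty(j+1)q^j
=re^{-\lambda\tau}\|z_0\|_{\eta(p)}+\frac{\varepsilon E(h)}{(1-q)^2},
$$

which is (10).

(ii) By (11) and (8), $\gamma(S_\varepsilon)=\mathcal O(\sqrt\varepsilon)$, so the first claim follows from (9). For $t\ge t_a$, (4) and (10) place both distances in (12) between $0$ and $re^{-\lambda t_a/\varepsilon}\operatorname{diam}M+C_2\varepsilon$. Since $e^{-\lambda t_a/\varepsilon}\le\varepsilon/(\lambda t_a)$, their difference is $\mathcal O(\varepsilon)$. ∎

**Remark 2 (Theorem 1 contains [1, Theorem 1]).** Part (i) gives the first part of that theorem, with a neighborhood of radius $F(\varepsilon)=C_2\varepsilon$. The second part of that theorem assumes, for some $r'>0$ and $\alpha_1>2$, that

$$
\gamma(s)\le r'\exp\!\big(-\alpha_1TL(1+sLe^{Ls})\big)\quad\text{for all large }s. \tag{13}
$$

In [1] this is written in terms of an implicit step size, which takes all large values as $\varepsilon\to0$. Condition (13) implies (11), because $\gamma$ is bounded and $\alpha_1TLe^{Ls}\ge2$ for large $s$. Part (ii) therefore gives both $\mathcal O(\sqrt\varepsilon)$ estimates of [1], on the whole range $0<\varepsilon\le\varepsilon_1$.

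**Remark 3 (The decay conditions are restrictive).** This observation is not used in the proof above. Suppose that Assumptions 1–4 hold and $s\gamma(s)\to0$, as is the case under (11) or (13). Let $v(\sigma)=f(p,\phi_b(\sigma,p,\zeta),0)-f_{av}(p)$. For fixed $u\ge0$,

$$
\int_0^uv\,d\sigma=\int_0^{u+s}v\,d\sigma-\int_u^{u+s}v\,d\sigma ,
$$

and both terms on the right tend to zero as $s\to\infty$, by (5). Thus $v\equiv0$, and $v(0)=0$ says that $f(p,\zeta,0)=f_{av}(p)$ on $B\times M$. So these conditions can hold only if the slow vector field at $\varepsilon=0$ is independent of the fast state. In that case $\|\dot x-f_{av}(x)\|\le L\varepsilon$, and the Gronwall–Bellman inequality improves the slow estimate to $\|x(t)-x_{av}(t)\|\le\varepsilon LTe^{L_{av}T}$ on $[0,T]$.

## IV. Example

When $\gamma(s)$ decays like $1/s$, the bound (9) has order $1/\ln(1/\varepsilon)$ as $\varepsilon\to0$. A variant of the example in [1] shows that this order is attained.

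Take $B=[-1,1]$, $M=\{z\in\mathbb R^2:\tfrac12\le\|z\|\le\tfrac32\}$ and $\varepsilon_1=1$. In polar coordinates $z=(\rho\cos\theta,\rho\sin\theta)$, let

$$
\dot x=\frac{1-x}{\pi}\,|\sin\theta|,\qquad\varepsilon\dot\rho=1-\rho,\qquad\varepsilon\dot\theta=|\sin\theta|+\varepsilon .
$$

Assumptions 1 and 2 hold, and (4) holds for the unit circle with $r=\beta=1$. In the boundary layer system $\theta$ cannot cross a multiple of $\pi$, so $\int_0^\infty|\sin\theta|\,d\tau\le\pi$. Every integral of $f(p,\phi_b,0)$ over a time interval therefore lies in $[0,1-p]\subset[0,2]$. Hence Assumptions 3 and 4 hold with

$$
f_{av}=0,\qquad s^*=1,\qquad\gamma(s)=\frac1{1+s},\qquad\alpha(s)=8s .
$$

The same bound verifies the second invariance condition of [1, Assumption 2].

Let $x_0=0$. Then $x_{av}\equiv0$ and $x(T)=1-e^{-I}$, where

$$
I=\frac1\pi\int_0^T|\sin\theta|\,dt=\frac\varepsilon\pi\big(\theta(T)-\theta(0)-T\big).
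$$

The time that $\theta$ takes to advance by $\pi$ is

$$
\varepsilon\int_0^\pi\frac{d\theta}{\sin\theta+\varepsilon}
\le2\varepsilon\int_0^{\pi/2}\frac{d\theta}{2\theta/\pi+\varepsilon}
=\pi\varepsilon\ln(1+1/\varepsilon).
$$

Counting the complete half turns in $[0,T]$ gives

$$
I\ge\frac{T}{\pi\ln(1+1/\varepsilon)}-\varepsilon\Big(1+\frac T\pi\Big).
$$

Thus $|x(T)-x_{av}(T)|\ge c/\ln(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$. In particular, Assumptions 1–4 alone do not bound the slow error by any positive power of $\varepsilon$.

## V. Conclusion

We have derived the closeness of solutions theorem of [1] from one comparison with the boundary layer system frozen at the true slow state. Under Assumptions 1–4, the argument also gives an $\mathcal O(\varepsilon)$ bound for the fast state after its transient, and a finite-time bound for the slow state whose order is attained in Section IV.

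## VI. Appendix

**Proof of Lemma 1.** Let $w(\sigma)$ be the left side of (7). By Assumption 2, all the states involved lie in $B\times M$. Since $\|dX/d\tau\|\le\varepsilon P$, we have $\|X(\sigma)-p\|\le\varepsilon PH$ on $[a,b]$. Since $y(a)=Z(a)$, Assumption 1 gives

$$
\|Z(\sigma)-y(\sigma)\|\le\int_a^\sigma\|g(X(u),Z(u),\varepsilon)-g(p,y(u),0)\|\,du\le L\int_a^\sigma w(u)\,du .
$$

Hence $w(\sigma)\le\varepsilon(1+PH)+L\int_a^\sigma w(u)\,du$, and the Gronwall–Bellman inequality gives (7). ∎
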